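# Quickest Change Detection in Autoregressive Models with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory is needed to detect quickly a hidden autoregressive (AR) disturbance with an unknown coefficient. White Gaussian noise is observed until an unknown time. A damped oscillation of power $s$, correlation time $B$ and unknown frequency is then added to it. The detector keeps $M$ bits between samples and must have average run length at least $\gamma$. For weak disturbances and all $M$ above a polylogarithmic level, we determine Lorden's minimax delay up to universal constant factors. It is the sum of the known-frequency delay and a memory penalty that does not depend on $\gamma$. The penalty is $1/(s^2M)$ when the spectral line rises above the noise floor. It gains a factor $\log(e/(sB))$ when the line lies below the floor, and it becomes $B^{1/3}(s^2M)^{-2/3}$ when fades outlast the search. The lower bound rests on a martingale expansion of the likelihood ratio of the memory state, and a frequency sieve attains it. Consequently, a recursion with a fixed number of short registers cannot approach the known-parameter delay for such disturbances.

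**Index Terms:** Hidden Markov model, finite memory, sequential change detection, unknown frequency, minimax delay.

## I. Introduction

Sun and Zou [1] studied quickest change detection (QCD) for an AR disturbance observed in white noise. For known parameters they proposed the recursive Ergodic CuSum. For unknown parameters they proposed an online gradient ascent version, the OGA-CuSum. It stores a fixed number of quantities, and its delay in their simulations is close to the known-parameter delay.

In this paper we ask whether any detector with little memory can perform this well when the disturbance is a weak, lightly damped oscillation of unknown frequency. Oscillations in power systems are among the motivating applications of [1]. The answer is negative, and we find the order of the best delay as a function of the memory.

### A. Related Works

Minimax QCD goes back to Lorden [2], and Lai [3] extended the first-order theory to dependent data. Fuh [4] treated state space models with an unknown post-change parameter, whose cost is an extra delay of order $\log\log\gamma$. These results fix the model, let $\gamma\to\infty$, and do not bound the number of stored bits. A particular finite-memory detector for linear Gaussian systems was analyzed in [5].

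Inference with finitely many states began with [6] and is surveyed in [7]. The closest lower bounds concern sparse signals in independent samples [8]–[10]. From [8] we take the idea of averaging over alternatives while measuring information under the null. The Gaussian bounds in [9], [10] truncate likelihood ratios and lose unbounded factors. The logarithmic information cost of adding up a long stream was found for the coin problem in [11], and we use that notion of cost. Constant-factor bounds for the needle problem appear in [12]. None of these works treats a hidden process that is correlated in time.

Our telescoping expansion is of a kind used for read-once branching programs [13]. Multistage elimination is a familiar way to search for periodic signals on a computational budget [14].

### B. Contributions and Major Challenges

Let $B^*=(\log\gamma)/s+1/(s^2M)$. The minimax delay has the following order (Theorem 3).

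| Correlation time | Known-frequency delay | Memory penalty |
|---|---|---|
| $B\le 1/s$ | $\dfrac{\log\gamma}{s^2B}$ | $\dfrac{\log(e/(sB))}{s^2M}$ |
| $1/s\le B\le B^*$ | $\dfrac{\log\gamma}{s}$ | $\dfrac1{s^2M}$ |
| $B\ge B^*$ | $\dfrac{\log\gamma}{s}\log\Big(e+\dfrac{sB}{\log\gamma}\Big)$ | $\dfrac{B^{1/3}}{(s^2M)^{2/3}}$ |

There are three difficulties.

- A communication argument lets the detector see a whole block at once, and so report the largest periodogram values in it. A streaming detector cannot compute these values. To get a sharp bound we use the memory constraint at every sample.
- The logarithm in the first row comes from many time scales together. It must be extracted from a quadratic statistic of a hidden process.
- A bank of filters spends logarithmically many bits on each frequency. The sieve lets neighboring frequencies share coarsely quantized data, and gives more precision only to frequencies that survive.

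### C. Paper Organization

Section II sets up the problem. Section III proves the lower bound, and Section IV gives a matching stopping time. Section V returns to the OGA-CuSum, and Section VI concludes. Longer proofs are in the appendices.

## II. Problem Formulation

The observations are complex:
$$y_t=\nu_t+x_t\mathbf 1\{t\ge t_0\},\qquad x_t=ae^{i\theta}x_{t-1}+\omega_t,\qquad a=e^{-1/B}.\tag{1}$$
The $\nu_t$ are i.i.d. $\mathcal{CN}(0,1)$ and the $\omega_t$ are i.i.d. $\mathcal{CN}(0,s(1-a^2))$. The disturbance $x$ is stationary and independent of $\nu$, so $\mathbb E|x_t|^2=s$. In real coordinates this is the two-dimensional model of [1], with coefficient matrix equal to $a$ times a rotation.

The values $s$ and $B$ are known, and $\theta\in[0,2\pi)$ is unknown. We write $x_t=e^{i\theta t}X_t$. The law of the *envelope* $X$ does not depend on $\theta$.

**Definition 1.** An *$M$-bit stopping time* is given by a state $Z_t$ taking at most $2^M$ values, a fixed $Z_0$, and measurable updates $Z_t=F_t(Z_{t-1},y_t)$. It stops on reaching an absorbing alarm state.

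The average run length is $\mathrm{ARL}(\tau)=\mathbb E_\infty\tau$, where $\mathbb P_\infty$ is the law with no change. The worst-case average detection delay and its minimax value are
$$\mathrm{WADD}(\tau)=\sup_{\theta,\,t_0}\operatorname{ess\,sup}\mathbb E_{t_0,\theta}\big[(\tau-t_0)^+\mid y_1,\dots,y_{t_0-1}\big],$$
$$\mathcal W(\gamma,M)=\inf\{\mathrm{WADD}(\tau):\tau\text{ is }M\text{-bit},\ \mathrm{ARL}(\tau)\ge\gamma\}.$$

The letters $c,C$ and the relations $\lesssim,\asymp$ refer to universal positive constants. Throughout, we assume
$$s\le s_0,\qquad B\ge B_0,\qquad \gamma\ge(B/s)^3,\tag{2}$$
for universal constants $s_0$ (small) and $B_0$ (large).

Put $\delta=\min(1,sB)$. The spectral density $S$ of $x$ has mean $s$ and maximum at most $3sB$, and $S\asymp sB$ within $1/B$ of $\theta$. Hence the information rate of [1] satisfies
$$\mathcal K=\frac1{2\pi}\int_0^{2\pi}\big(S-\log(1+S)\big)\asymp s\delta .$$
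We will compare $\mathcal W$ with
$$\mathcal D=\frac{\log\gamma}{\mathcal K}\log\Big(e+\frac{sB}{\log\gamma}\Big)+\frac{\log(e/\delta)}{s^2M}+\Big(\frac{B}{s^4M^2}\Big)^{1/3}.\tag{3}$$
For $B\le B^*$ this reduces to
$$\mathcal D\asymp\frac{\log\gamma}{s\delta}+\frac{\log(e/\delta)}{s^2M}.\tag{4}$$
For $B>B^*$ we have $\delta=1$, and the last term of (3) dominates the second.

## III. Universal Lower Bound on WADD

### A. Likelihood Ratio of the Memory State

For a likelihood ratio $\Lambda$ with respect to $\mathbb P_\infty$, let $\mathsf H(\Lambda)=\mathbb E_\infty(\sqrt\Lambda-1)^2$. This divergence is jointly convex and obeys data processing. It is at most $\mathbb E_\infty(\Lambda-1)^2$, and total variation is at most $\sqrt{\mathsf H}$. We write $\langle\cdot\rangle$ for the uniform average over $\theta$.

The first lemma is a known chain rule [15], [16]. A short proof is given in Appendix A.

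**Lemma 1.** *Consider a finite-state Markov chain with a fixed start, under $\mathbb P_\infty$ and under a law $\mathbb P\ll\mathbb P_\infty$. Let $\mathsf H_i$ be the divergence between the two $i$th transitions, as a function of the preceding state. The divergence between the laws of the final state is at most $17\sum_i\mathbb E_\infty\mathsf H_i$.*

Say that a random sequence $X$ has *level* $\sigma$ if $\mathbb E\exp(|X_t|^2/2\sigma)\le2$ for every $t$. A Gaussian sequence whose variances and squared mean moduli are at most $v$ has level $Cv$.

Run an $M$-bit machine from a fixed state on $n$ samples $e^{i\theta t}X_t+\nu_t$, with $X$ independent of $\nu$. Let $\Lambda_\theta$ be the likelihood ratio of its final state against noise alone.

**Lemma 2.** *If $X$ has level $\sigma$, with any dependence in time, then*
$$\langle\mathsf H(\Lambda_\theta)\rangle\lesssim\sigma M(1+\sigma n).$$

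*Proof.* See Appendix B. ∎

Below the noise floor this bound improves by a logarithm.

**Lemma 3.** *There is $\delta_0>0$ such that, if $X$ is the envelope in (1), $\delta\le\delta_0$ and $n\ge1/(s\delta)$, then*
$$\langle\mathsf H(\Lambda_\theta)\rangle\lesssim\frac{s^2nM}{\log(1/\delta)}.$$

*Proof.* See Appendix C. ∎

By convexity, both lemmas also hold for a random initial state that is independent of the new samples and has the same law under both hypotheses.

### B. Universal Lower Bound on WADD

**Theorem 1.** *Under (2), $\mathcal W(\gamma,M)\gtrsim\mathcal D$ for every $M\ge1$.*

*Proof.* **Step 1.** Let $\mathrm{ARL}(\tau)\ge\gamma$. As in [3], for each integer $n<\gamma$ there is $t_0$ with
$$\mathbb P_\infty(\tau<t_0+n\mid\tau\ge t_0)\le n/\gamma.\tag{5}$$
Otherwise $\mathbb E_\infty\tau<n\sum_{k\ge0}(1-n/\gamma)^k=\gamma$.

All probabilities below are conditional on $\tau\ge t_0$. Suppose that an alarm within $n$ samples has probability at most $\alpha$ under noise and at least $1/2$ under an alternative. Data processing then gives
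$$\mathrm{KL}\ge\tfrac12\log(1/\alpha)-\log2\tag{6}$$
for the Kullback–Leibler divergence of those samples from noise.

**Step 2.** We show that the right side of (4) is a lower bound for every $B$. Take $n=\lfloor2\,\mathrm{WADD}(\tau)\rfloor+1$. If $n\ge\gamma^{3/4}$, the claim follows from $s\delta\ge s^2\ge\gamma^{-2/3}$.

Otherwise choose $t_0$ by (5). The alarm probability is at most $\gamma^{-1/4}\le1/4$ under noise. By Markov's inequality it is at least $1/2$ under every $\theta$.

If $\Sigma$ is the covariance of $n$ disturbance samples, then
$$\mathrm{KL}=\operatorname{tr}\Sigma-\log\det(I+\Sigma)\le 2ns\delta .$$
So (6) gives $n\gtrsim\log\gamma/(s\delta)$. In particular $n\ge1/(s\delta)$ when $s_0$ is small.

The alarm is determined by the final state, so $\mathsf H(\Lambda_\theta)\ge1/16$ for every $\theta$. Lemma 2 for $\delta>\delta_0$, and Lemma 3 for $\delta\le\delta_0$, give $n\gtrsim\log(e/\delta)/(s^2M)$. This proves the theorem when $B\le B^*$.

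**Step 3.** Let $B>B^*$, and choose $t_0$ by (5) with window $\lceil B\rceil$. The alarm probability under noise is then at most $\gamma^{-1/2}$. For $\varepsilon\le1$, the event $|X_{t_0}|^2\le\varepsilon s$ has probability at least $\varepsilon/2$. Given this event, the envelope has level $C\varepsilon s$ for $\varepsilon B$ samples.

First let $\varepsilon\ge\sqrt{\log\gamma/(sB)}$ and $n_\varepsilon=\lfloor c\log\gamma/(\varepsilon s)\rfloor\le\varepsilon B$. By convexity, the conditional KL of $n_\varepsilon$ samples is at most $C\varepsilon sn_\varepsilon$. For small $c$, (6) shows that the delay is at least $n_\varepsilon$ with probability at least $\varepsilon/4$. Summing $(n_\varepsilon-n_{2\varepsilon})\varepsilon/4$ over dyadic $\varepsilon$ gives the first term of (3).

Next let $\varepsilon=(s^2MB)^{-1/3}\le1$. The last term of (3) equals $\varepsilon^2B=1/(\varepsilon s^2M)$. If $\varepsilon sM\ge c$, it is dominated by the first term.

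Otherwise take $n=\lfloor c\varepsilon B\rfloor$. Lemma 2, applied to the conditioned envelope, gives $\langle\mathsf H\rangle\lesssim\varepsilon sM+c\varepsilon^3s^2MB\le2c$. For small $c$, the conditional alarm probability is therefore at most $1/2$ on average over $\theta$. Hence $\mathrm{WADD}(\tau)\ge\varepsilon n/4\gtrsim\varepsilon^2B$. ∎

**Remark 1.** The first term of (3) was obtained for each fixed $\theta$, without using the memory bound. The theorem also covers randomized updates, because Lemmas 2 and 3 apply after conditioning on the random coins.

## IV. Order-Optimal Stopping Time

### A. The Frequency Sieve

The sieve has a design power $\sigma$ and an integer width $W\le\delta/\sigma$. Set
$$L=\lfloor\delta/(\sigma W)\rfloor,\qquad T=LW,\qquad m=\lceil\delta^{-2}\rceil,$$
so that $\delta/2\le\sigma T\le\delta$. A *frame* is $L$ samples, a *segment* is $W$ frames, and a *round* is $m$ segments.

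A *band* is one of the $8L$ multiples $\vartheta$ of $2\pi/(8L)$. A *candidate* is a pair $(\vartheta,\psi)$, where $\psi$ is one of the $8W$ multiples of $2\pi/(8W)$. There are $64T$ candidates.

Within a segment, relabel the samples $y_1,\dots,y_T$ and put
$$v_k=\frac1{\sqrt L}\sum_{t\in\text{frame }k}y_te^{-i\vartheta t},\qquad q_k=\frac{\operatorname{sgn}\Re v_k+i\operatorname{sgn}\Im v_k}{\sqrt2},\qquad U=\frac1{\sqrt W}\sum_{k=1}^Wq_ke^{-i\psi k}.$$
The *score* $Y$ of a candidate in a round is
$$Y^\circ=\delta\sum_{\text{segments}}(|U|^2-1),$$
clipped to $[-Q,Q]$. Let $Q,\eta,\kappa,C_0$ be universal constants, fixed in Appendix D, and set
$$w_j=\lceil We^{-\kappa j}\rceil,\qquad J=\lceil\kappa^{-1}\log(64T)\rceil,\qquad J_\gamma=\lceil\kappa^{-1}\log(64T\gamma)\rceil .$$

**Algorithm 1 (frequency sieve).** Repeat the following *cycle* of $8L+J_\gamma$ rounds, clearing the memory each time.

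1. In each of the first $8L$ rounds, admit one new band with all its candidates. The *age* $j$ of a band is the number of rounds it has completed.
2. A band of age $j$ buffers $w_j$ values $q_k$ at a time. It then updates $U$ for each of its remaining candidates and empties the buffer.
3. At age $j\ge1$, delete every candidate whose total computed score is at most $5\eta j$.
4. Discard a band of age $j$ if more than $C_0w_j$ of its candidates remain. Keep at most $C_0$ nonempty bands of age $J$ or more, refusing newcomers when there is no room.
5. Raise the alarm when a candidate survives $J_\gamma$ rounds.

The finite-precision arithmetic is specified in Appendix D.

**Lemma 4.** *There are universal constants $W_0,\rho,p>0$ such that the following holds for $W_0\le W\le\delta/\sigma$ and $\gamma\ge1/\sigma$.*

1. *The sieve uses $O(W\log(e/\delta)+\log^2(1/\sigma)+\log\log\gamma)$ bits, including its clock. A cycle has length $O(\log\gamma/(\sigma\delta)+1/(\sigma^2W))$.*
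2. *Under noise, a cycle raises the alarm with probability at most $\gamma^{-2}$.*
3. *For every $\theta$, a cycle raises the alarm with probability at least $p$ if, throughout the cycle, either*
   - *(a) $x$ is the stationary disturbance in (1) and $\sigma=s$; or*
   - *(b) $\delta=1$ and $x_t=e^{i\theta t}(\chi+e_t)$ is a fixed sequence with $\sigma\le|\chi|^2\le2\sigma$ and $|e_t|\le\rho\sqrt\sigma$.*

*Proof.* See Appendix D. ∎

### B. ARL and WADD

For $B\le B^*$ we use one sieve with $\sigma=s$. For $B>B^*$ we run sieves for a geometric sequence of powers and give most of the memory to the faintest.

**Theorem 2.** *Assume (2) and $M\ge C(\log^3(B/s)+\log\log\gamma)$. There is a deterministic, time-invariant $M$-bit stopping time $\tau$ with 1) $\mathrm{ARL}(\tau)\ge\gamma$ and 2) $\mathrm{WADD}(\tau)\lesssim\mathcal D$.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *Under the assumptions of Theorem 2, $\mathcal W(\gamma,M)\asymp\mathcal D$.*

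*Proof.* Combine Theorems 1 and 2. ∎

## V. Data-Driven Setting: Limits of Small Recursions

In model (1), the OGA-CuSum stores a fixed number of real quantities. If each is kept to $b$ bits, Theorem 1 gives
$$\mathrm{WADD}\gtrsim\frac1{s^2b}$$
for every step size and initialization that meet the false alarm constraint. The same holds for any other recursion of fixed dimension.

For example, take $B=1/s$ and $\gamma=s^{-6}$. With the frequency known, the optimal delay has order $s^{-1}\log(1/s)$. With $b=O(\log(1/s))$ and the frequency unknown, the delay is at least of order $s^{-2}/\log(1/s)$, which is nearly the square. Memory of order $1/(s\log(1/s))$ is necessary and sufficient to restore the known-frequency order.

This does not conflict with the simulations in [1], which use strong disturbances. The penalty is also invisible to asymptotics that fix the model and let $\gamma\to\infty$, since it does not grow with $\gamma$.

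## VI. Conclusion

We determined, up to universal constants, the trade-off between memory and minimax delay for a weak AR oscillation of unknown frequency. The trade-off changes form when the spectral line meets the noise floor, and again when the correlation time exceeds the delay. We did not determine the sharp constants or the upper bound for memory below the polylogarithmic level. The case of many sensors with an unknown mode shape also remains open.

## Appendix A: Proof of Lemma 1

Let $u(r)=r-(r-1)^2/2$ for $0\le r\le2$, and $u(r)=3/2$ for $r\ge2$. Then $u(r)\le r$ and $0\le ru'(r)\le1$. Moreover,
$$u(r\xi)\ge u(r)+ru'(r)(\xi-1)-8(\xi-1)^2\qquad(r,\xi\ge0).$$
For $r\le4$ this holds because $u'$ is 1-Lipschitz. For $r>4$ it is immediate when $\xi\ge1/2$, and it follows from $u\ge-1/2$ when $\xi<1/2$.

Let $\xi_i$ be the square root of the $i$th transition likelihood ratio, and let $r_i=\xi_1\cdots\xi_i$. Under $\mathbb P_\infty$, given the past, $\xi_i-1$ has mean $-\mathsf H_i/2$ and second moment $\mathsf H_i$. So for a chain of $k$ steps,
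$$\mathbb E_\infty r_k\ge\mathbb E_\infty u(r_k)\ge1-8.5\sum_i\mathbb E_\infty\mathsf H_i .$$
The divergence of the whole path is $2(1-\mathbb E_\infty r_k)$. Data processing finishes the proof. ∎

## Appendix B: Proof of Lemma 2

The claim is trivial for $\sigma>1/24$, so assume $\sigma\le1/24$. First let $n\le1/(24\sigma)$, and fix the path $X$ and the frequency $\theta$. Expectations over $y$ are under $\mathbb P_\infty$.

**Step 1: expansion.** Put
$$v_t=2|X_t|^2,\qquad g_t=2\Re(\bar X_te^{-i\theta t}y_t),\qquad l_t=e^{g_t-v_t/2}.$$
The likelihood ratio of $Z_t$ is $\Lambda_t=\mathbb E[l_1\cdots l_t\mid Z_t]$. We have
$$l_1\cdots l_n-1=\sum_tl_1\cdots l_{t-1}(l_t-1).$$
The state $Z_n$ is a function of $(Z_{t-1},y_t,\dots,y_n)$. Conditioning on these variables replaces $l_1\cdots l_{t-1}$ by $\Lambda_{t-1}$. Therefore
$$\Lambda_n-1=\mathbb E\Big[\sum_tg_t\Bigm|Z_n\Big]+\mathbb E\Big[\sum_tr_t\Bigm|Z_n\Big],\tag{7}$$
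where $r_t=(l_t-1-g_t)+(\Lambda_{t-1}-1)(l_t-1)$. The $r_t$ are martingale differences, and
$$\mathbb Er_t^2=(e^{v_t}-1-v_t)+(e^{v_t}-1)\,\mathbb E(\Lambda_{t-1}-1)^2 .$$

**Step 2: the linear term.** Let $b_{t,n}=\mathbb E|\mathbb E[y_t\mid Z_n]|^2$, which depends on neither $X$ nor $\theta$. If $\mu=\mathbb E[y\mid Z_n=z]$, Jensen's inequality gives
$$e^{2\|\mu\|^2}\le\mathbb E[e^{2\Re\mu^*y}\mid Z_n=z]\le e^{\|\mu\|^2}/\mathbb P(Z_n=z).$$
Taking logarithms and averaging over $z$ gives $\sum_tb_{t,n}\le M$. By Parseval's identity in $\theta$, the first term of (7) has average second moment at most $2\sum_tv_tb_{t,n}$.

**Step 3: iteration.** With $f_n=\langle\mathbb E(\Lambda_n-1)^2\rangle$, we obtain
$$f_n\le\alpha_n+\sum_{t\le n}2(e^{v_t}-1)f_{t-1},\qquad\alpha_n=4\sum_{t\le n}v_tb_{t,n}+\sum_{t\le n}v_t^2e^{v_t}.$$
Let $V=\sum_{t\le n}v_t$. Since $1+2(e^v-1)\le e^{2v}$, the discrete Grönwall inequality gives
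$$f_n\le\alpha_n+2e^{2V}\sum_{t\le n}v_t\alpha_{t-1}.$$

Now average over $X$. Jensen's inequality and $n\le1/(24\sigma)$ give $\mathbb Ee^{6V}\le2$. Hölder's inequality then gives $\mathbb E[v_{t_1}\cdots v_{t_k}e^{3V}]\lesssim\sigma^k$ for $k\le3$. Hence
$$\mathbb Ef_n\lesssim(\sigma M+\sigma^2n)(1+\sigma n)\lesssim\sigma M .$$

For general $n$, split time into at most $1+48\sigma n$ blocks of length at most $1/(24\sigma)$. Given $X$, the states at the block ends form a Markov chain. Apply Lemma 1, and use convexity to average over $X$. ∎

## Appendix C: Proof of Lemma 3

Let $N=\lfloor\frac14\log(1/\delta)\rfloor$, and consider the block lengths $\ell=2^i\lceil N/s\rceil$ for $1\le i\le N$. For small $\delta_0$,
$$N\ge16,\qquad N\le s\ell\le1/(N^2\delta),\qquad\ell\le n .$$

Take one block $1,\dots,\ell$, with a fixed initial state and final state $Z$. Condition on $X_0$ and $X_\ell$, and let $\Lambda_\theta$ now denote the resulting likelihood ratio of $Z$. Under $\mathbb P_\infty$, put $\iota_t=I(Z;y_t\mid y_1,\dots,y_{t-1})$, so that $\sum_t\iota_t\le M$. Steps 1–4 prove
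$$\mathbb E_{X_0,X_\ell}\langle\mathsf H(\Lambda_\theta)\rangle\lesssim s^2\ell\Big(\sum_t\sqrt{\tfrac{\ell+1-t}{\ell}}\;\iota_t+\frac MN\Big).\tag{8}$$

**Step 1: the conditioned envelope.** It is $\mathcal{CN}(\mu,\Gamma)$, with $|\mu_t|\le a^t|X_0|+a^{\ell-t}|X_\ell|$. Writing $\zeta^2=(|X_0|^2+|X_\ell|^2)/s$, we have
$$|\mu_t|^2\le2s\zeta^2,\qquad\|\mu\|^2\le2\delta\zeta^2,\qquad\Gamma_{tt}\le s,\qquad\|\Gamma\|\le3\delta .$$

Read backward in time, the centered sequence is an autoregression. Its coefficients are $a(1-a^{2t})/(1-a^{2t+2})\le a$, and its innovation variances are at most $s(1-a^2)$. Thus $\Gamma=\Phi\Phi^*$, where $\Phi$ is upper triangular and its columns satisfy $\|\phi_k\|^2\le s$.

Write $y^\theta_t=e^{-i\theta t}y_t$. The likelihood ratio of the block is $\mathcal L(y^\theta)$, where
$$\mathcal L(y)\propto\exp(y^*Gy+2\Re h^*y),\qquad G=\Gamma(I+\Gamma)^{-1},\qquad h=(I-G)\mu .$$
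For any vector $u$,
$$|(Gu)_t|^2\le G_{tt}\,u^*Gu\le3s\delta\|u\|^2.\tag{9}$$
In particular $|h_t|^2\lesssim s\zeta^2$.

**Step 2: coupling.** Talagrand's inequality [17] states that any law $P$ on $\mathbb C$ can be coupled to $\mathcal{CN}(0,1)$ with mean squared distance at most $\mathrm{KL}(P\|\mathcal{CN}(0,1))$. Apply it successively to the law of $y_t$ given $(Z,y_1,\dots,y_{t-1})$.

This yields a standard Gaussian vector $y'$, independent of $Z$, such that $d=y-y'$ has $\mathbb E|d_t|^2\le\iota_t$. Then
$$\Lambda_\theta-1=\mathbb E[\mathcal L(y^\theta)-\mathcal L(y'^\theta)\mid Z].$$

Let $w_t=\max(\sqrt{(\ell+1-t)/\ell},\,1/N)$. These weights are nonincreasing, and $\sum_t1/w_t\le2\ell$. Define
$$q(y)=\sum_k\frac{|\phi_k^*(I+\Gamma)^{-1}y|^2}{w_k},\qquad\Psi=\mathcal L^2\Big(1+\frac q{s\ell}\Big),\qquad\mathcal J(d)=s\ell\sum_kw_k|\phi_k^*d|^2+|h^*d|^2 .$$
By Cauchy–Schwarz, the derivative of $\mathcal L$ at $y$ in direction $d$ has modulus at most $2\sqrt{\Psi(y)\mathcal J(d)}$. Since $\mathcal L$ is convex, an increment lies between the derivatives at its endpoints. Therefore
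$$(\Lambda_\theta-1)^2\le8\big(\mathbb E[\Psi(y^\theta)\mid Z]+\mathbb E\Psi\big)\,\mathbb E[\mathcal J(d^\theta)\mid Z].\tag{10}$$

Triangularity gives $\sum_kw_k|\Phi_{tk}|^2\le sw_t$. Also $s\le s^2\ell w_t$. Parseval's identity now yields
$$\langle\mathbb E\mathcal J(d^\theta)\rangle\lesssim(1+\zeta^2)\,s^2\ell\sum_tw_t\iota_t.\tag{11}$$

**Step 3: domination of $\Psi$.** Let $R=\mathbb E\mathcal L^N\ge1$. An eigendirection of $\Gamma$ with eigenvalue $g$ and mean coordinate $\mu'$ contributes to $R$ the factor
$$\frac{(1+g)^{1-N}}{1-(N-1)g}\exp\frac{N(N-1)|\mu'|^2}{1-(N-1)g}.$$
Hence
$$R\le\exp\big(2N^2(\operatorname{tr}\Gamma^2+\|\mu\|^2)\big)\lesssim e^{\zeta^2/4}.$$
The matrix of $q$ is at most $N\Gamma\preceq I/2$ and has trace at most $2s\ell$. So $\mathbb Ee^q\le e^{4s\ell}$.

Put $\mathcal L_1=\mathcal L^N/R$, $\mathcal L_2=e^q/\mathbb Ee^q$ and $u=q/(s\ell)$. Then $\Psi\le\mathcal L^4+1+u^2$, where
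$$\mathcal L^4\le e^4+e^{4-N}R\mathcal L_1,\qquad u^2\le100+e^{-N}\mathcal L_2 .$$
The last bound uses $e^{-N}\mathcal L_2\ge e^{s\ell(u-5)}\ge u^2$ for $u\ge10$. Thus
$$\Psi\lesssim1+Re^{-N}(\mathcal L_1+\mathcal L_2).\tag{12}$$

A normalized function $\exp(y^*Fy+2\Re f^*y)$ with $0\preceq F\preceq I/2$ is the likelihood ratio of an added Gaussian signal. That signal has covariance $F(I-F)^{-1}\preceq2F$ and mean $(I-F)^{-1}f$.

For $\mathcal L_1$ and $\mathcal L_2$ the variances are at most $2Ns$. The means are, respectively,
$$N\mu+N(N-1)G(I-NG)^{-1}\mu\qquad\text{and}\qquad0 .$$
By (9), both signals have level $CN^2s(1+\zeta^2)$. Lemma 2 therefore applies to $\Lambda^{(i)}_\theta=\mathbb E[\mathcal L_i(y^\theta)\mid Z]$ and gives
$$\langle\mathsf H(\Lambda^{(i)}_\theta)\rangle\lesssim N^4(1+\zeta^2)^2s^2\ell M.\tag{13}$$

**Step 4: two kinds of states.** Where both $\Lambda_\theta^{(i)}\le e^N$, (10) and (12) give
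$$(\sqrt{\Lambda_\theta}-1)^2\lesssim R\,\mathbb E[\mathcal J(d^\theta)\mid Z].$$
Elsewhere, (12) gives
$$(\sqrt{\Lambda_\theta}-1)^2\le2+\mathbb E[\Psi(y^\theta)\mid Z]\lesssim Re^{-N}\sum_{i=1,2}\Big(\sqrt{\Lambda^{(i)}_\theta}-1\Big)^2 .$$
Now use (11), (13), $N^4e^{-N}\lesssim1/N$, and $\mathbb E[R(1+\zeta^2)^2]\lesssim\mathbb Ee^{\zeta^2/3}\le3$. This proves (8).

**Step 5: averaging over scales.** Extend $X$ stationarily, and let the machine ignore its input outside $1,\dots,n$. Cover these times by blocks of length $\ell$ with a uniformly random offset. Given the envelope at all block ends, the blocks are independent, so Lemma 1 applies.

Under $\mathbb P_\infty$, let
$$\iota(t,j)=I\big(Z_t;\,y_{t-j+1}\mid y_u,\ u\le t-j\big).$$
The chain rule gives $\sum_j\iota(t,j)\le M$. In a block ending at $t$, the information term of the $j$th last sample, averaged over the initial state, equals $\iota(t,j)$. This is because the past affects later states only through the current state.

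Each $t<n+\ell$ is a block end with probability $1/\ell$. By (8) and convexity, the divergence in the lemma is at most
$$Cs^2\sum_{t=1}^{2n}\Big(\sum_{j\le\ell}\sqrt{j/\ell}\;\iota(t,j)+\frac MN\Big).$$
Average this bound over the $N$ values of $\ell$. For each $j$ we have $\sum_{\ell\ge j}\sqrt{j/\ell}\le4$, so the average is $O(s^2nM/N)$. ∎

## Appendix D: Proof of Lemma 4

**Step 1: arithmetic and memory.** In $v_k$, clip the real and imaginary parts of each $y_te^{-i\vartheta t}$ at $\pm\sigma^{-20}$. Round them toward zero to multiples of $\sigma^{20}$, and set $\operatorname{sgn}0=0$. From now on $q_k$ is the resulting sign. Under noise it has mean exactly zero, by symmetry.

Let $g_j=\min(e^{\kappa j},W)$. At age $j$, an accumulator for $U$ is updated at most $2g_j$ times per segment. Give it range $R_j=C_0mg_j$ and resolution $c\eta\delta/(g_jR_j)$, and delete a candidate whose accumulator overflows. Keep the running sum of $|U|^2$ to resolution $c\eta$, and round each score to a multiple of $c\eta$. For small $c$, each computed score is within $\eta$ of $Y$.

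At age $j<J$, the storage is as follows:

- each candidate needs $O(\log(e/\delta)+j)$ bits;
- the surviving set, which has at most $C_0w_j$ of the $8W$ elements, needs $O(w_j(1+j))$ bits;
- the buffer needs $O(w_j)$ bits;
- the frame sum needs $O(\log(1/\sigma))$ bits.

There is at most one band of each age, and $J\lesssim\log(1/\sigma)$. Summing over $j<J$ gives $O(W\log(e/\delta)+\log^2(1/\sigma))$.

The older bands hold at most $C_0^2$ candidates. They and the clock need $O(\log(1/\sigma)+\log\log\gamma)$ bits. The cycle length is $(8L+J_\gamma)mT$. This proves part 1.

**Step 2: scores given the signal.** Given $x$, the $q_k$ of a band are independent and bounded by one. Put
$$\mu_k=\mathbb E[q_k\mid x],\qquad\xi=\mathbb E[U\mid x],\qquad D=\delta\sum_{\text{segments}}|\xi|^2 .$$
Then $\mathbb E[|U-\xi|^2\mid x]\le1$ and $\mathbb E[|U-\xi|^4\mid x]\lesssim1$. Hence
$$\mathbb E[Y^\circ\mid x]\le D,\qquad\operatorname{Var}(Y^\circ\mid x)\lesssim1+D .$$
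Clipping is monotone and 1-Lipschitz, and it moves a number $u$ by at most $u^2/Q$. For large $Q$ it follows that
$$\mathbb E[Y\mid x]\le2D+C/Q.\tag{14}$$

In cases (a) and (b), the rounding in Step 1 changes a sign with probability $O(\sigma^{19})$, because the parts of $v_k$ have bounded densities. A round has $O(\sigma^{-2})$ band–frame pairs, and $|Y^\circ|\lesssim1/\sigma$. Rounding thus changes the moment estimates below by $O(\sigma^{10})$. As $\sigma\le1/W_0$, we may derive them for exact signs.

Let $z_k$ be the signal part of $v_k$, and put $\beta=\sqrt{2/\pi}$ and $\lambda=W^{-1/2}\sum_kz_ke^{-i\psi k}$. Then $\mu_k=(\operatorname{erf}\Re z_k+i\operatorname{erf}\Im z_k)/\sqrt2$, so
$$|\mu_k|\le|z_k|,\qquad|\mu_k-\beta z_k|\le|z_k|^3 .$$
Parseval's identity in $\psi$ and in $\vartheta$ gives, for each segment,
$$\sum_{\text{candidates}}|\xi|^2\le\sum_{\text{candidates}}|\lambda|^2=64\sum_t|x_t|^2.\tag{15}$$

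**Step 3: the matched candidate.** Choose $\vartheta$ within $\pi/(8L)$ of $\theta$, and $\psi$ within $\pi/(8W)$ of $(\theta-\vartheta)L$, modulo $2\pi$. For $t$ in frame $k$, the phases $(\theta-\vartheta)t-\psi k$ over a segment all lie in one arc of length $\pi/4$.

Hence $\mathbb E|\lambda|^2\gtrsim\sigma T$. In case (a) this uses $a^T\ge1/e$, and in case (b) it uses $\rho\le1/2$. The first six moments of $|z_k|/\sqrt{\sigma T/W}$ are bounded, so
$$\mathbb E|\xi-\beta\lambda|^2\lesssim\sigma T/W^2 .$$
We also have
$$\mathbb E[Y^\circ\mid x]=\delta\sum_{\text{segments}}\Big(|\xi|^2-\frac1W\sum_k|\mu_k|^2\Big),\qquad|\xi|^2\le\sum_k|z_k|^2,\qquad\delta m\sigma T\asymp1 .$$
For large $W_0$ these facts give $\mathbb EY^\circ\ge c_1$ and $\mathbb E(Y^\circ)^2\lesssim1$, with $c_1>0$ universal.

Set $\eta=c_1/9$. Choose $Q$ so large that $\mathbb EY\ge8\eta$ for the matched candidate and $C/Q\le\eta$ in (14). Set $\kappa=\eta^2/(4Q^2)$.

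We claim that, with a universal probability $2p>0$, the matched scores satisfy
$$\sum_{r\le j}Y_r>6\eta j\quad\text{for all }j\le J_\gamma.\tag{16}$$

In case (a) the scores are stationary. Hopf's maximal inequality states that some running average of a stationary nonnegative sequence reaches $u$ with probability at most its mean divided by $u$. Applied to $Q-Y_r$, it gives (16) with probability at least $2\eta/Q$.

In case (b) the scores are independent. The first $j_0$ are all at least $7\eta$ with probability at least $(\eta/Q)^{j_0}$. By Hoeffding's inequality, the surplus $\eta j_0$ is later lost with probability at most $\sum_{j\ge1}e^{-2\eta^2(j+j_0)/Q^2}$. This is at most $1/2$ for a large constant $j_0$.

**Step 4: the other candidates.** Call a candidate *polluted* if some running average of its $D$, counted from admission, exceeds $\eta$. For an unpolluted candidate, (14) and Hoeffding's inequality give
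$$\mathbb P\Big(\sum_{r\le j}Y_r>4\eta j\Bigm|x\Big)\le e^{-2\kappa j}.\tag{17}$$
Survival to age $j$ implies the event in (17). Under noise no candidate is polluted, so a union bound proves part 2.

The expected number of polluted candidates is $O(1)$. In case (a), Hopf's inequality and (15) bound it by $64\delta m\sigma T/\eta$.

In case (b), let $\lambda_\chi$ be the value of $\lambda$ when $e_t=0$. Its modulus is the same in every segment. Parseval's identity and the cubic bound on $\mu_k-\beta z_k$ give
$$\sum_{\text{candidates}}|\xi-\beta\lambda_\chi|^2\lesssim\rho^2+W^{-2}.$$
Choose $\rho$ and $W_0$ so that the left side is at most $\eta/4$. A polluted candidate then has $|\lambda_\chi|^2>\eta/4$, and (15) allows only $O(1)$ of these.

**Step 5: capacity.** On (16), the matched candidate passes every score test. It can still be lost in three ways.

- *Its band is too full.* More than $C_0/2$ candidates are polluted with probability $O(1/C_0)$. By (17), the band has more than $C_0w_j/2$ unpolluted survivors at age $j$ with probability at most $16e^{-\kappa j}/C_0$. This is summable in $j$.
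- *There is no room at age $J$.* The expected number of candidates that reach this age is at most $O(1)+64Te^{-2\kappa J}=O(1)$. So this happens with probability $O(1/C_0)$.
- *Its accumulator overflows.* Each partial sum of $U$ has second moment at most $1+\sum_k\mathbb E|z_k|^2\lesssim1$. The overflow probability at age $j$ is therefore $O(mg_j/R_j^2)=O(e^{-\kappa j}/C_0^2)$ while $g_j<W$. Overflow is impossible once $g_j=W$.

For large $C_0$ these probabilities total at most $p$. This proves part 3. ∎

## Appendix E: Proof of Theorem 2

Each component detector below satisfies $\mathbb P_\infty(\tau\le n)\le n/\gamma^2$, and there are at most $\gamma/4$ of them. We stop when any one does. Then $\mathbb P_\infty(\tau\le2\gamma)\le1/2$, so $\mathrm{ARL}\ge\gamma$.

For the delay we use only cycles that start after the change. The bounds therefore hold for every pre-change history.

**Case $B\le B^*$.** Take $\sigma=s$ and
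$$W=\min\big(\lfloor cM/\log(e/\delta)\rfloor,\ \lfloor\delta/s\rfloor\big).$$
By Lemma 4 the sieve fits in $M$ bits, and its cycle length is $O(\mathcal D)$ by (4).

Select equally spaced cycles, separated by gaps $g$ with $a^g\le p/4$. Their spacing can be taken to be $O(\mathcal D+B)=O(\mathcal D)$. On $L^2(\mathcal{CN}(0,s))$ define
$$\mathcal Gf(x)=\mathbb E\big[\mathbf 1\{\text{the cycle gives no alarm}\}\,f(x_{\text{last}})\bigm|x_{\text{first}}=x\big].$$
Then $\|\mathcal G\|\le1$, and $\|\mathcal G1\|^2\le1-p$ by Lemma 4.

By Mehler's formula, the AR transition operator $\mathcal U$ over a gap differs from the projection onto constants by an operator of norm $a^g$. Thus
$$\|\mathcal G\mathcal U\|\le\sqrt{1-p}+p/4\le1-p/4 .$$
The first $k$ selected cycles all fail with probability at most $(1-p/4)^k$. Hence $\mathrm{WADD}\lesssim\mathcal D$.

**Case $B>B^*$.** Here $\delta=1$. Define
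$$\varepsilon=\max\Big(\sqrt{\tfrac{\log\gamma}{sB}},\ (s^2MB)^{-1/3}\Big)\le1,\qquad\sigma_k=2^k\varepsilon s,\qquad\Delta_k=\frac{\log\gamma}{\sigma_k}+\frac{2^{k/2}}{\sigma_k^2M}.$$
Then $\sigma_0\ge1/B$, $\Delta_0\asymp\varepsilon B$ and $\Delta_{k+1}\le\Delta_k/2$.

Let $k_*$ be the first index with $\sigma_{k_*}>1/W_0$. For each $k<k_*$, run a sieve with power $\sigma_k$ and width
$$W=\min\big(\max(W_0,\lfloor cM2^{-k/2}\rfloor),\ \lfloor1/\sigma_k\rfloor\big).$$
Its cycle length is $O(\Delta_k)$.

For $k=k_*$, use a counter instead. On blocks of $C\log\gamma$ samples, it raises the alarm when the fraction of samples with $|y_t|>1$ exceeds $e^{-1}+c$. By Hoeffding's inequality, its false alarm probability per block is at most $\gamma^{-2}$. Its detection probability is at least $1/2$ when $|x_t|^2\ge\sigma_{k_*}/4$ throughout the block.

There are $O(\log B)$ components, and $\log\log\gamma\le\log B$. Together they use $O(cM+\log^3B)$ bits, which is at most $M$.

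Say that $x$ is in *shell* $k<k_*$ if $\sigma_k\le|x|^2<2\sigma_k$, and in shell $k_*$ if $|x|^2\ge\sigma_{k_*}$. Suppose that at some post-change time the disturbance is in shell $k\ge i$. We claim that, given the whole past,
$$\mathbb P(\text{no alarm in the next }\Delta_i\text{ samples})\le Ce^{-c2^{k-i}}.\tag{18}$$

To see this, write the envelope $t$ steps later as $a^tX+u_t$, where $X$ is its present value. The process $a^{-t}u_t$ is a Gaussian martingale. Its variance is $O(\sigma_0)$ for $t\le c\Delta_i$, and $a^t$ stays close to one over this range.

By Doob's exponential inequality, the path satisfies condition (b) of Lemma 4 over this range, except with probability $Ce^{-c2^k}$. For $k=k_*$ the same holds for the counter's condition. The range contains at least $c2^{k-i}-2$ complete cycles of component $k$, and these are independent given the path. This proves (18).

At the change point, shell $k$ has probability at most $2\sigma_k/s$, and $\mathbb P(|x|^2<\sigma_i)\le\sigma_i/s$. Summing (18) over shells gives
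$$\mathbb P(\tau-t_0>\Delta_i)\lesssim2^i\varepsilon.\tag{19}$$

After $\Delta_0$ samples the tail is geometric. Fix a constant $k_0$ for which the bound in (18), with $i=0$ and $k\ge k_0$, is at most $1/2$. We have $k_0\le k_*$ when $s_0$ is small.

Over $\lceil\varepsilon B\rceil$ steps the disturbance gains an independent Gaussian component with variance of order $\sigma_0$. From any state, it therefore ends in a shell $k\ge k_0$ with probability at least $c$. So every further $O(\Delta_0)$ samples produce an alarm with conditional probability at least $c/2$. By (19), times beyond $\Delta_0$ contribute $O(\varepsilon\Delta_0)$ to the mean delay.

Let $I$ be the first index with $2^I\varepsilon\ge1$. Summing (19) over the remaining times,
$$\mathrm{WADD}\lesssim\sum_{i=0}^I2^i\varepsilon\Delta_i\lesssim\frac{\log\gamma}{s}\log\frac e\varepsilon+\frac1{\varepsilon s^2M}\lesssim\mathcal D .\qquad∎$$
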